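\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{Cor}{\underline{\bf Corollary}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\newtheorem{remark}{\underline{\bf Remark}}

\def\rR{\mathbb{R}}
\def\trans{^{\rm T}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\reg}{\mathrm{Reg}}
\renewcommand{\hat}{\widehat}
\newcommand{\pf}[1]{\medskip\noindent\underline{Proof of #1}:}

\begin{document}

\begin{center}
{\LARGE\bf Adaptive inference for every contrast without leverage conditions, under smooth, symmetric and strongly log-concave errors\par}
\end{center}
\begin{center}
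Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Abstract}
\end{center}
This article studies a linear model with $n$ observations, a deterministic design of rank $p<n$, and independent errors with a common unknown density $e^{-U}$, where $U''$ lies between two positive constants. The benchmark is an oracle who knows the density and uses Pitman's minimax estimator and Fisher's conditional confidence intervals. For symmetric errors we construct a procedure that asymptotically reproduces both, uniformly over all designs and all contrasts, provided $\log(n-p)/\log n\to1$. The leverages are unrestricted and the estimation errors need not be asymptotically normal. The condition on $p$ is necessary for such a guarantee. For asymmetric errors with mean zero and $\limsup p/n<1/2$, the oracle risk is attained within any given tolerance outside a bounded number of directions, and exceptional directions cannot be avoided in general. The main tool is a dimension-free inequality: under any strongly log-concave measure, a smooth Lipschitz function is approximated by polynomials of degree $k$ with mean squared error $O(1/k)$.

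\par\medskip\noindent
\underline{\bf Short title}: Adaptive inference without leverage conditions

\section{Introduction}\label{secintro}

Suppose that we observe
\begin{equation}
Y=X\vt+\ve, \label{model}
\end{equation}
where $X$ is a deterministic $n\times p$ matrix of rank $p=p_n<n$, the vector $\vt\in\rR^p$ is unknown, and $\ve_1,\ldots,\ve_n$ are independent with mean zero and a common unknown density $f$. The best way to estimate $\vt$ depends on $f$. This is the reason for combining several loss functions, as proposed by \citet{zou2008} and \citet{bradic2011}. \citet{dai2020} select predictors by a vote among penalized fits and then average several refitted estimators with estimated weights. They prove asymptotic normality when $O(n^{\nu})$ predictors are relevant, $\nu<1/3$. For quantile losses and regular densities they show that the variance approaches the inverse Fisher information as the number of losses grows. In that regime nothing is lost by not knowing $f$. We ask whether this remains true for an arbitrary design.

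For fixed $p$ the question goes back to \citet{stein1956} and was settled by \citet{stone1975} and \citet{bickel1982}. Recent work finds the best convex loss from the data \citep{feng2024} and adapts to the rate of convergence under symmetric log-concave errors \citep{compton2026}. The classical limit theory for growing $p$ requires small leverages \citep{huber1973,mammen1989,he2000}. When $p$ is proportional to $n$ the picture changes. For Gaussian designs the Fisher information no longer gives the variance, and the likelihood no longer gives the best loss \citep{elkaroui2013,bean2013}. The usual bootstrap schemes fail \citep{elkaroui2018}. For fixed designs, \citet{lei2018} prove asymptotic normality of coordinates of a given M-estimator under regularity conditions on $X$, and show that it can fail in the analysis of variance. \citet{lei2021} obtain exact tests from linear statistics when $n/p$ is large enough. These results do not say whether an individual contrast can be estimated as well as if $f$ were known.

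With $f$ known, every design has an exact solution. One computes the conditional distribution of the least squares error given the residuals. Its mean yields the minimax estimator of \citet{pitman1939}, and its quantiles yield the conditional intervals of \citet{fisher1934}. For a single location parameter one may insert a density estimate into this distribution \citep{severini1994}. In (\ref{model}), however, it is a $p$-dimensional integral of a product of $n$ densities, and small errors in the factors may accumulate.

We show that the oracle's conditional distribution can nevertheless be estimated consistently, uniformly over designs and contrasts, if $f$ is symmetric, $(-\log f)''$ lies between two positive constants, and $n-p=n^{1-o(1)}$. The last condition is sharp. This class of densities is narrower than that of \citet{dai2020}, while the designs are unrestricted apart from their size. We keep the idea of optimal estimated weights, but attach the weights to all monomials in the residuals up to a given degree. The result is a regression version of the polynomial Pitman estimator of \citet{kagan1966}. Two facts make it work. First, a fixed degree comes close to the oracle in every design. The proof of this builds on the heat flow calculation of \citet{klartag2023}. Second, under symmetry, estimating the cumulants that determine the best polynomial has a negligible effect.

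Section \ref{secm} describes the procedure and states the main results. Section \ref{secex} treats contrasts with small leverage, for which the oracle risk reduces to the information bound. Section \ref{secasym} concerns asymmetric errors, and Section \ref{seccon} discusses what remains open. The proofs are collected in the Appendix.

\section{Estimation and inference with polynomials in the residuals}\label{secm}

We write $|\cdot|$ for the Euclidean norm. Let $Q=I-X(X\trans X)^{-1}X\trans$, and let $e=QY=Q\ve$ be the vector of least squares residuals. By a contrast we mean any linear function $v\trans\vt$, normalized so that $v\trans(X\trans X)^{-1}v=1$. Then $a=X(X\trans X)^{-1}v$ is a unit vector, and the least squares estimator $a\trans Y$ has error $a\trans\ve$. Put
\[
F(t\mid e)=\pr(a\trans\ve\le t\mid e),\qquad m_j(e)=E\{(a\trans\ve)^j\mid e\},\qquad R_f(v)=E\{\var(a\trans\ve\mid e)\}.
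\]
The Pitman estimator is $a\trans Y-m_1(e)$. Its mean squared error $R_f(v)$ is the minimax risk for known $f$, by the Hunt--Stein theorem \citep{kiefer1957}. The regret of an estimator $T$ is
\[
\reg_f(T)=\sup_{\vt}E(T-v\trans\vt)^2-R_f(v).
\]
Equivariant estimators have the form $a\trans Y-S(e)$, and their regret is $E\{S(e)-m_1(e)\}^2$.

Fix a degree $k$. The first step estimates the cumulants $\kappa=(\kappa_2,\ldots,\kappa_{2k})$ of $f$. On polynomials in $x\in\rR^n$ define
\[
T_r=\sum_{i=1}^n\partial^r/\partial x_i^r,\qquad A_\kappa=\exp\Big(-\sum_{r=2}^{2k}\kappa_rT_r/r!\Big),
\]
where the exponential series terminates. The operator $A_\kappa$ turns monomials into Appell polynomials \citep{avram1987}: at the true cumulants, $E(A_\kappa q)(\ve)=q(0)$ for every $q$ of degree at most $2k$. Let $s_r(x)=\sum_i(Qx)_i^r$, and let $\hat\kappa$ solve
\begin{equation}
(A_{\hat\kappa}s_r)(Y)=0\qquad(r\in\mathcal R). \label{cum}
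\end{equation}
In the \emph{symmetric version} of the procedure, $\mathcal R=\{2,4,\ldots,2k\}$ and the odd cumulants are set to zero. In the \emph{general version}, $\mathcal R=\{2,3,\ldots,2k\}$. The system is triangular. Its $r$th equation is linear in $\hat\kappa_r$ with coefficient $-\sum_{i,l}Q_{il}^r$, which is nonzero in all cases considered below. For example, $\hat\kappa_2=|e|^2/(n-p)$.

The second step chooses the weights. Let $\Omega_k$ be the open set of vectors $\kappa$ whose moment matrix $(E\ve_1^{r+s})_{0\le r,s\le k}$ is positive definite. For $\kappa\in\Omega_k$ and $1\le j\le k$, let
\begin{equation}
m_{j,k}(\cdot\,;\kappa)=\mathop{\arg\min}_{\deg S\le k}E_\kappa\{(a\trans\ve)^j-S(Q\ve)\}^2. \label{proj}
\end{equation}
The criterion depends on the error distribution only through $\kappa$, and it is minimized by solving a linear system. Let $\mathcal F_k$ be the class of densities with mean zero, $f\le k$ and $E\exp(|\ve_1|/k)\le2$. Their cumulant vectors lie in a compact subset of $\Omega_k$, because moments converge along weakly convergent sequences in $\mathcal F_k$ and the limits have bounded densities. Fix a compact neighbourhood $\mathcal K_k\subset\Omega_k$ of that subset. Set $\hat m_j=m_{j,k}(e;\hat\kappa)$ if $\hat\kappa\in\mathcal K_k$, and $\hat m_j=0$ otherwise.

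Since $\hat m_1$ is linear in $a$, the relation
\begin{equation}
v\trans\hat\vt=a\trans Y-\hat m_1 \label{est}
\end{equation}
defines a single estimator $\hat\vt$ for all contrasts. To estimate $F(\cdot\mid e)$, enumerate the distributions with finitely many rational atoms and rational weights. Let $\hat F$ be the first one that comes within $1/k$ of the infimum of
\begin{equation}
\sum_{j=1}^k2^{-j}\min\Big\{1,\Big|\int t^j\,d\hat F(t)-\hat m_j\Big|\Big\}. \label{fit}
\end{equation}
The confidence interval for $v\trans\vt$ at level $1-\alpha$ is
\begin{equation}
[\,a\trans Y-\hat F^{-1}(1-\alpha/2),\ a\trans Y-\hat F^{-1}(\alpha/2)\,]. \label{ci}
\end{equation}

We use two assumptions.

\begin{assumption}\label{dens}
The error density has mean zero and equals $e^{-U}$, where $U$ is twice continuously differentiable and $c_1\le U''\le c_2$ for constants $0<c_1<c_2$.
\end{assumption}

\begin{assumption}\label{dim}
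The number of parameters satisfies $\log(n-p_n)/\log n\to1$.
\end{assumption}

The procedure does not use $c_1$ or $c_2$. Assumption \ref{dens} covers, for instance, centred skew-normal densities and the mixtures $0.5N(-b,1)+0.5N(b,1)$ with $|b|<1$. It excludes heavy tails. Assumption \ref{dim} holds if $\limsup p_n/n<1$, and it also allows $p_n/n\to1$.

Our first result concerns approximation alone. For the Gaussian measure it follows from the Hermite expansion, with $1$ in place of $4$, and that case shows the order $1/k$ to be best possible. We need it for the distribution of the residuals, which is not a product measure.

\begin{theorem}\label{jackson}
Let $\mu$ be a probability measure on $\rR^d$ with density $e^{-V}$, where $V(x)-c_1|x|^2/2$ is finite and convex. If $H$ is continuously differentiable and has at most polynomial growth, then for every $k\ge0$,
\[
\min_{\deg S\le k}\int(H-S)^2\,d\mu\le\frac{4}{c_1(k+1)}\int|\nabla H|^2\,d\mu .
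\]
\end{theorem}

Consequently, the degree needed to approach the oracle does not depend on $n$, $X$ or $v$.

\begin{Cor}\label{pitman}
Under Assumption \ref{dens}, for every design, every contrast and $1\le j\le k$,
\[
E\{m_{j,k}(e;\kappa)-m_j(e)\}^2\le\frac{4c_2}{c_1(k+1)}\,E[\var\{(a\trans\ve)^j\mid e\}],
\]
where $\kappa$ is the true cumulant vector. In particular, the risk of $a\trans Y-m_{1,k}(e;\kappa)$ is at most $[1+4c_2/\{c_1(k+1)\}]R_f(v)$.
\end{Cor}

We now state the main result.

\begin{theorem}\label{main}
Suppose Assumption \ref{dim} holds. There are degrees $k_n\to\infty$, depending only on the sequence $(p_n)$, for which the symmetric version of the procedure has the following properties. For any fixed $c_1$ and $c_2$, they hold uniformly over all $n\times p_n$ designs of full rank, all contrasts, all $\vt$ and all symmetric $f$ satisfying Assumption \ref{dens}.
\begin{itemize}
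\item[(a)] The estimator (\ref{est}) satisfies $\reg_f(v\trans\hat\vt)\to0$.
\item[(b)] We have $\sup_t|\hat F(t)-F(t\mid e)|\to0$ in probability, and $\hat F^{-1}(\tau)-F^{-1}(\tau\mid e)\to0$ in probability for each $\tau\in(0,1)$. The conditional coverage of (\ref{ci}) given $e$ tends to $1-\alpha$ in probability.
\end{itemize}
\end{theorem}

Theorem \ref{small} below gives $R_f(v)\ge1/c_2$. Part (a) therefore says that the ratio of the risk of $v\trans\hat\vt$ to the minimax risk for known $f$ tends to one. By part (b), the endpoints of (\ref{ci}) agree asymptotically with those of the oracle's interval.

\begin{remark}\label{rem}
Log-concavity enters part (a) only through Corollary \ref{pitman}. For any symmetric bounded density with an exponential moment, equation (\ref{stable}) in the Appendix shows that $v\trans\hat\vt$ is asymptotically at least as good as the best equivariant polynomial estimator of any fixed degree constructed with knowledge of $f$. In particular, it is asymptotically no worse than least squares.
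\end{remark}

The next theorem shows that Assumption \ref{dim} cannot be weakened.

\begin{theorem}\label{sharp}
Suppose Assumption \ref{dim} fails. Then there are $n\times p_n$ designs, contrasts, and two symmetric densities $f_0$ and $f_1$ satisfying Assumption \ref{dens}, such that every sequence of estimators $T_n$ has
\[
\limsup_{n\to\infty}\max\{\reg_{f_0}(T_n),\reg_{f_1}(T_n)\}>0 .
\]
\end{theorem}

\section{An example}\label{secex}

The familiar form of efficiency arises when the contrast puts its weight on observations of small leverage. Let $h_i=1-Q_{ii}$ be the leverages, and let $J=E\{U'(\ve_1)^2\}=E\,U''(\ve_1)$ be the Fisher information.

\begin{theorem}\label{small}
Under Assumption \ref{dens}, for every design and every contrast,
\[
\frac1J\le R_f(v)\le\frac1J+\frac{\var\{U''(\ve_1)\}}{c_1J^2}\sum_{i=1}^na_i^2h_i .
\]
Hence, under the conditions of Theorem \ref{main}, the risk of $v\trans\hat\vt$ tends to $1/J$ whenever $\sum_ia_i^2h_i\to0$.
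\end{theorem}

Let $X$ consist of the relevant predictors in the sparse model of \citet{dai2020}. Their design conditions give $\max_ih_i=O(p/n)$. For symmetric errors satisfying Assumption \ref{dens}, the information bound is therefore attained for all $p=o(n)$. If the procedure is applied after a selection step that recovers these predictors with probability tending to one, such as their vote, then the estimator and the interval still agree with the oracle's up to $o_p(1)$.

By comparison, take a one-way layout with three observations in each group and let the contrast be one group mean. Then $F(\cdot\mid e)$ depends on the residuals of that group however large $n$ is, and in general it is not normal. Theorem \ref{main} covers this case with the same procedure.

\section{Asymmetric errors}\label{secasym}

For fixed $p$, slopes can be estimated adaptively without symmetry \citep{bickel1982}. When $p$ is proportional to $n$ this is false for some contrasts, but they are confined to few directions. The regret of $v\trans\hat\vt$ is a nonnegative quadratic form in $a$ on the column space of $X$. We denote it by $\Delta_f$.

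\begin{theorem}\label{asym}
(a) Let $\eta,\delta>0$. There are integers $k$, $N$ and $n_0$, depending only on $\eta$, $\delta$, $c_1$ and $c_2$, with the following property. If $n\ge n_0$, $p\le(1/2-\delta)n$ and Assumption \ref{dens} holds, then for every design the form $\Delta_f$ of the general version with degree $k$ has at most $N$ eigenvalues greater than $\eta$.

(b) Let $0<\rho<1$. Suppose that $n_2=\lfloor\rho n\rfloor$ observations have separate means and that the other $n_1=n-n_2$ share one mean. Let the contrast be proportional to the shared mean minus the average of the separate means. Let $f$ be a nonnormal density satisfying Assumption \ref{dens}, with variance $\sigma^2$, and let $f_t$ be the density proportional to $f(x)e^{tx}$, shifted to have mean zero. Then each $f_t$ satisfies Assumption \ref{dens}, and every sequence of estimators $T_n$ has
\[
\liminf_{n\to\infty}\sup_{|t|\le n^{-1/4}}\reg_{f_t}(T_n)\ge\rho(\sigma^2-1/J)>0 .
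\]
\end{theorem}

The number $N$ does not grow with $n$ or $p$. The contrast in part (b) is unchanged when a constant is added to all the means, so the loss does not come from confounding with the intercept.

\section{Conclusion and discussion}\label{seccon}

For symmetric errors satisfying Assumption \ref{dens}, the oracle risk can be attained for all designs and all contrasts if and only if $n-p=n^{1-o(1)}$. Under that condition the oracle's conditional intervals can be reproduced as well. Without symmetry, and with $p/n$ bounded away from $1/2$ from below, ignorance of the density has an appreciable cost in only boundedly many directions.

Several questions remain. We give no rate for $k_n$, and the direct solution of (\ref{proj}) takes $n^{O(k)}$ operations, so the procedure establishes what is possible and is not yet a practical method for large $k$. We do not know whether Corollary \ref{pitman} has an analogue for log-concave densities with exponential tails. We have also not determined the exact minimax risk in the exceptional directions of Theorem \ref{asym} for a general design.

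\section*{Appendix}

Call a density $c$-strongly log-concave if it equals $e^{-V}$ with $V(x)-c|x|^2/2$ convex. We use the following facts from \citet{brascamp1976}. This property is preserved by orthogonal projection and by conditioning on an affine subspace. It implies the Poincar\'e inequality $\var(g)\le c^{-1}E|\nabla g|^2$. For smooth $V$ one has, more precisely, $\var(g)\le E\{\nabla g\trans(\nabla^2V)^{-1}\nabla g\}$. Such densities also have sub-Gaussian tails about their means.

\pf{Theorem \ref{jackson}}
By scaling we may take $c_1=1$. Let $Z\sim\mu$ and $K=k+1$. Let $g$ be $H$ minus its $L^2(\mu)$ projection on the polynomials of degree at most $k$. Put $\gamma^2=Eg(Z)^2$, and assume $\gamma>0$. Let $B_s$ be an independent standard Brownian motion, and let $\mu_s=e^{-V_s}$ be the density of $Z_s=Z+B_s$. Define
\[
u_s(y)=E\{g(Z)\mid Z_s=y\},\qquad w_s(y)=E\{H(Z)\mid Z_s=y\},\qquad\phi(s)=\int u_s^2\,d\mu_s .
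\]
We have $0<\phi(s)\le\gamma^2$, since Gaussian convolution is injective. The distribution of $Z$ given $Z_s=y$ is $(1+1/s)$-strongly log-concave. Also $\nabla^2V_s=s^{-1}I-s^{-2}\cov(Z\mid Z_s=y)$ and $\nabla w_s=s^{-1}\cov\{H(Z),Z\mid Z_s=y\}$. The Poincar\'e and Cauchy--Schwarz inequalities therefore give
\begin{equation}
\nabla^2V_s\succeq\frac{I}{1+s},\qquad\int|\nabla w_s|^2\,d\mu_s\le\frac{E|\nabla H(Z)|^2}{(1+s)^2}. \label{curv}
\end{equation}
The conditional mean of $Z$ is Lipschitz in $y$. Hence $u_s$, $w_s$, $V_s$ and their derivatives grow at most polynomially in $y$, locally uniformly in $s>0$. This justifies the differentiations and integrations by parts below.

We first show that $\log\phi$ is convex in $\log(1+s)$. This is the calculation of \citet{klartag2023} with the curvature term retained. Both $\mu_s$ and $u_s\mu_s$ solve the heat equation, so $\partial_su_s=M_su_s$ with $M_s=\Delta/2-\nabla V_s\cdot\nabla$. For a smooth function $\psi_s$ with derivatives of polynomial growth, $(d/ds)\int\psi_s\,d\mu_s=\int(\partial_s-M_s)\psi_s\,d\mu_s$. Taking $\psi_s=u_s^2$ and $\psi_s=|\nabla u_s|^2$ yields
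\[
\phi'=-\int|\nabla u_s|^2\,d\mu_s,\qquad
\phi''=\int\big(|\nabla^2u_s|^2+2\nabla u_s\trans\nabla^2V_s\nabla u_s\big)\,d\mu_s,
\]
where $|\cdot|^2$ denotes the sum of squared entries. With $L_s=\Delta-\nabla V_s\cdot\nabla$, integration by parts gives
\[
\int u_sL_su_s\,d\mu_s=\phi',\qquad
\int(L_su_s)^2\,d\mu_s=\int\big(|\nabla^2u_s|^2+\nabla u_s\trans\nabla^2V_s\n\nabla u_s\big)\,d\mu_s .
\]
The Cauchy--Schwarz inequality and (\ref{curv}) now give $\phi''\ge(\phi')^2/\phi-\phi'/(1+s)$. Thus $(1+s)\phi'/\phi$ is nondecreasing. In other words, $\Phi(z)=\phi(e^z-1)$ is log-convex on $(0,\infty)$.

Next we bound $\phi$ for large $s$. Let $h(x)=Eu_s(x+B_s)$, so that $\phi(s)=E\{g(Z)h(Z)\}$. For a multi-index $\beta$ of order $K$ we have $\partial^\beta h(x)=s^{-K/2}E\{u_s(x+B_s)\mathrm{He}_\beta(s^{-1/2}B_s)\}$, where $\mathrm{He}_\beta$ is the Hermite polynomial. By Bessel's inequality,
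\[
|\nabla^Kh(x)|^2=\sum_{\beta}\frac{K!}{\beta!}\{\partial^\beta h(x)\}^2\le K!\,s^{-K}Eu_s(x+B_s)^2 .
\]
Choose a polynomial $S$ of degree at most $k$ with $E\nabla^j(h-S)(Z)=0$ for $j=0,\ldots,k$, by fixing its coefficients from the top degree down. As in \citet{adamczak2015}, we can then iterate the Poincar\'e inequality, which gives
\[
E(h-S)^2(Z)\le E|\nabla^Kh(Z)|^2\le K!\,s^{-K}\phi(s).
\]
Since $g$ is orthogonal to $S$, we get $\phi(s)\le\gamma\{K!\,s^{-K}\phi(s)\}^{1/2}$, that is, $\phi(s)\le K!\,s^{-K}\gamma^2$. The convex function $\log\Phi(z)+Kz$ is thus bounded above as $z\to\infty$, and so it is nonincreasing. Therefore
\begin{equation}
\Phi(z)\le\gamma^2e^{-Kz}\qquad(z>0). \label{decay}
\end{equation}

Finally, $\int u_sw_s\,d\mu_s$ has derivative $-\int\nabla u_s\trans\nabla w_s\,d\mu_s$. It tends to $E\{g(Z)H(Z)\}=\gamma^2$ as $s\to0$, by martingale convergence, and to zero as $s\to\infty$. With (\ref{curv}) this gives
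\[
\gamma^2\le\{E|\nabla H(Z)|^2\}^{1/2}\int_0^\infty\frac{\{-\phi'(s)\}^{1/2}}{1+s}\,ds
\le\{E|\nabla H(Z)|^2\}^{1/2}\int_0^\infty\{-\Phi'(z)\}^{1/2}\,dz .
\]
Integration by parts and (\ref{decay}) show that $\int_0^\infty-\Phi'(z)e^{Kz/2}\,dz\le2\gamma^2$. By the Cauchy--Schwarz inequality, the last integral in the display is at most $(2\gamma^2)^{1/2}(2/K)^{1/2}$. Hence $\gamma^2\le4K^{-1}E|\nabla H(Z)|^2$.

\pf{Corollary \ref{pitman}}
Let $W(x)=\sum_iU(x_i)$. The density $e^{-V}$ of $Q\ve$ on the range of $Q$ is $c_1$-strongly log-concave. Given $e$, the vector $\ve-e$ has density proportional to $\exp\{-W(e+z)\}$ on the column space of $X$, and $a\trans e=0$. For a unit vector $w$ in the range of $Q$, differentiation under the integral gives
\begin{align*}
\partial_wm_j(e)&=-\cov\{(a\trans\ve)^j,w\trans\nabla W(\ve)\mid e\},\\
0\le\partial_w^2V(e)&=E\{w\trans\nabla^2W(\ve)w\mid e\}-\var\{w\trans\nabla W(\ve)\mid e\}.
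\end{align*}
The last variance is thus at most $c_2$, and $|\nabla m_j|^2\le c_2\var\{(a\trans\ve)^j\mid e\}$. In particular $m_1$ is Lipschitz, so every $m_j$ grows at most polynomially. Since $m_{j,k}(\cdot\,;\kappa)$ is the projection of $m_j$ on the polynomials of degree at most $k$, Theorem \ref{jackson} gives the result.

\medskip\noindent\underline{Three lemmas}:
In these lemmas $k$ is fixed, $f\in\mathcal F_k$, and $f$ is symmetric if the symmetric version is used. Constants $C$ depend only on $k$ and on the degrees and orders of moments or derivatives involved. They do not depend on $n$, $X$, $a$ or $f$. The $L^s$ norm of a random variable is $\|\cdot\|_s$.

Give the polynomials on $\rR^n$ the Fischer inner product $\langle q,u\rangle=\{q(\partial)u\}(0)$, with norm $\|\cdot\|$. Monomials are orthogonal and $\|x^\beta\|^2=\beta!$. A homogeneous polynomial of degree $r$ with symmetric coefficient array $t$ has squared norm $r!\,|t|^2$. Multiplication by $b$ is adjoint to $b(\partial)$, and $\|bu\|\le C\|b\|\,\|u\|$. The support of a monomial is the set of variables occurring in it.

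The map $(\Pi q)(x)=q(Qx)$ is an orthogonal projection, and $\Pi(bu)=\Pi b\,\Pi u$. Its range consists of the polynomials that are invariant under translation by the columns of $X$, and is preserved by differentiation. Let $\Pi_k$ be $\Pi$ followed by deletion of all terms of degree greater than $k$. Put $\pi_r(x)=\sum_ix_i^r$, so that $T_r=\pi_r(\partial)$ and $s_r=\Pi\pi_r$, and set
\[
\nu_r=\|s_r\|=\Big(r!\sum_{i,l}Q_{il}^r\Big)^{1/2},\qquad\nu=\min_{r\in\mathcal R}\nu_r,\qquad D_r=s_r(\partial)/\nu_r .
\]
Then $\|D_rq\|\le C\|q\|$. On the range of $\Pi$ we have $\nabla=Q\nabla$, and hence $T_r=\nu_rD_r$.

We have $A_\kappa x^\beta=\prod_iP_{\beta_i}(x_i)$ with univariate monic polynomials $P_r$, where $P_0=1$ and $E_\kappa P_r(\ve_1)=0$ for $1\le r\le2k$. Define the self-adjoint operator $\Gamma$ on univariate polynomials by $\langle x^r,\Gamma x^s\rangle=E_\kappa\{P_r(\ve_1)P_s(\ve_1)\}$ for $r,s\le k$, and zero otherwise. Let $G=G_\kappa$ apply $\Gamma$ to each of the $n$ variables. Then
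\[
\langle q,Gu\rangle=E_\kappa\{(A_\kappa q)(\ve)(A_\kappa u)(\ve)\}\qquad(\deg q,\deg u\le k).
\]
Since $\Gamma1=1$, every monomial of $Gx^\beta$ has the same support as $x^\beta$. Thus $G$ is block diagonal with respect to supports, and $\|Gq\|\le C\|q\|$. Finally let $y_\kappa=A_\kappa^{-1}(a\trans x)^j$. This is a polynomial in $a\trans x$ whose coefficients are polynomials in the bounded numbers $\kappa_r\sum_ia_i^r$.

\begin{lemma}\label{gram}
(i) At the true cumulants, $\|(A_\kappa q)(\ve)\|_s\le C\|q\|$ for $s\ge2$ and $\deg q\le2k$.

(ii) We have $m_{j,k}(\cdot\,;\kappa)=A_\kappa q_\kappa$ with $q_\kappa=(\Pi_kG\Pi_k)^{-1}\Pi_kGy_\kappa$, the inverse being taken on the range of $\Pi_k$. On compact subsets of $\Omega_k$, the norms of $q_\kappa$ and of each of its derivatives in $\kappa$ are bounded uniformly in $n$, $X$ and $a$.

(iii) For $\zeta>0$ there are numbers $M$ and $\omega_1,\ldots,\omega_M$, depending only on $k$ and $\zeta$, such that $q^\zeta=\sum_{l=1}^M\omega_l(\Pi_kG)^ly_\kappa$ satisfies $\|q_\kappa-q^\zeta\|\le\zeta$ for all $\kappa\in\mathcal K_k$.
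\end{lemma}

\pf{Lemma \ref{gram}}
Write $(A_\kappa q)(\ve)=\sum_IW_I$, where $W_I$ comes from the monomials with support $I$. It has mean zero in each $\ve_i$ with $i\in I$. \citet[Proposition 2.1]{rio2009} shows that $\|W+W'\|_s^2\le\|W\|_s^2+(s-1)\|W'\|_s^2$ if $E(W'\mid W)=0$. Separate the terms with $n\in I$ in this way. Induction on $n$, applied conditionally on $\ve_n$, and Minkowski's inequality give $\|\sum_IW_I\|_s^2\le\sum_I(s-1)^{|I|}\|W_I\|_s^2$. Each $W_I$ has boundedly many terms, which proves (i).

The map $A_\kappa$ is a bijection of the range of $\Pi_k$. So (\ref{proj}) amounts to minimizing $\langle y_\kappa-q,G(y_\kappa-q)\rangle$ over that range. On polynomials of degree at most $k$, the block of $G$ for the support $I$ is, in the orthonormal monomial basis, a principal submatrix of $\Gamma_+^{\otimes|I|}$. Here $|I|\le k$, and $\Gamma_+$ is the positive definite matrix of $\Gamma$ on the degrees $1,\ldots,k$. Hence the spectrum of $\Pi_kG\Pi_k$ on the range of $\Pi_k$ lies in $[1/C,C]$, and its derivatives in $\kappa$ are bounded in operator norm. This proves (ii). For (iii), approximate $1/x$ uniformly on $[1/C,C]$ by a polynomial.

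\begin{lemma}\label{plug}
If $\nu>0$ and $\kappa$ is the true cumulant vector, then
\[
\|\hat m_j-m_{j,k}(e;\kappa)\|_2\le C\Big(\nu^{-1}+\sum_{r\in\mathcal R}\|D_rq_\kappa\|\Big).
\]
\end{lemma}

\pf{Lemma \ref{plug}}
Put $t_r=\nu_r(\hat\kappa_r-\kappa_r)$ for $r\in\mathcal R$. On the polynomials of degree at most $2k$ in the range of $\Pi$,
\begin{equation}
A_{\hat\kappa}=A_\kappa\exp\Big(-\sum_rt_rD_r/r!\Big)=\sum_\beta c_\beta t^\beta A_\kappa D^\beta, \label{shift}
\end{equation}
a sum of boundedly many terms with numerical coefficients and $c_0=1$. Apply this to $s_r/\nu_r$, and note that $D_r(s_r/\nu_r)=1$. Equation (\ref{cum}) then expresses $t_r$ as a polynomial in the $t_l$ with $l<r$. Its coefficients have bounded moments of all orders, by Lemma \ref{gram}(i). Induction and H\"older's inequality give $\|t_r\|_s\le C$ for every $s$.

Let $\chi$ be a smooth function with compact support in $\Omega_k$ that equals one on $\mathcal K_k$. Put $Z_\beta(\kappa')=\chi(\kappa')(A_\kappa D^\beta q_{\kappa'})(\ve)$. By Lemma \ref{gram}, each derivative of $Z_\beta$ in $\kappa'$ has bounded $L^4$ norm, uniformly in $\kappa'$. A smooth function with compact support is bounded by the integral of the absolute value of its mixed partial derivative in all variables. Applying this to the first derivatives of $Z_\beta$ shows that its Lipschitz constant has bounded $L^4$ norm. Since $|\hat\kappa-\kappa|\le|t|/\nu$, we obtain
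\[
\|t^\beta\{Z_\beta(\hat\kappa)-Z_\beta(\kappa)\}\|_2\le C/\nu .
\]
On the event $\hat\kappa\in\mathcal K_k$, equation (\ref{shift}) gives $\hat m_j=\sum_\beta c_\beta t^\beta Z_\beta(\hat\kappa)$. Here $Z_0(\kappa)=m_{j,k}(e;\kappa)$, while $\|t^\beta Z_\beta(\kappa)\|_2\le C\sum_r\|D_rq_\kappa\|$ for $\beta\ne0$. The complementary event has probability at most $C\nu^{-4}$ by Markov's inequality. On it $\hat m_j=0$, so it contributes at most $C\nu^{-1}\|Z_0(\kappa)\|_4\le C/\nu$.

\medskip
It remains to control $D_rq_\kappa$. Let $t$ be an array with at least two indices. A flattening of $t$ is a matrix obtained by dividing its index positions into two nonempty groups, one for rows and one for columns. Let $\|t\|_*$ be the largest operator norm of a flattening. For a homogeneous polynomial $b$ of degree at least two, $\|b\|_*$ refers to its symmetric coefficient array. Then
\begin{equation}
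\|\pi_r\|_*=1,\qquad|b(a)|\le\|b\|_*,\qquad\max_i\|\partial b/\partial x_i\|\le C\|b\|_* . \label{flat}
\end{equation}
For a family $b=(b_1,\ldots,b_n)$ of homogeneous polynomials of one positive degree, we define $\|b\|_*$ by treating the label of the polynomial as an additional index. The next lemma is related to the bounds for graph sums of \citet{mingo2012}.

\begin{lemma}\label{tensor}
(i) Let $b$ be homogeneous of degree at least two. Then $\|\Pi b\|_*\le\|b\|_*$, and each homogeneous component $b'$ of $Gb$ of degree at least two satisfies $\|b'\|_*\le C\|b\|_*$. For families the same holds with all positive degrees allowed.

(ii) If $b$ is homogeneous of degree at least two, then $\|G(bu)-Gb\,Gu\|\le C\|b\|_*\|u\|$.
\end{lemma}

\pf{Lemma \ref{tensor}}
The map $\Pi$ multiplies each flattening on both sides by tensor powers of $Q$, which proves the first claim. Let $t$ be the array of $b$. In the sum defining $b$, group the terms by their pattern of equal indices and apply $\Gamma$ to each distinct variable. Then remove the requirement of distinctness by inclusion and exclusion. This writes $Gb$ as a linear combination, with boundedly many bounded coefficients, of polynomials
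\[
\sum_{l_1,\ldots,l_s}t^{\sigma}(l_1,\ldots,l_s)\,x_{l_1}^{r_1}\cdots x_{l_s}^{r_s}\qquad(r_1,\ldots,r_s\ge1).
\]
Here $\sigma$ is a partition of the index positions of $t$ into $s$ blocks, and $t^\sigma$ is the entry of $t$ with $l_m$ at all positions of the $m$th block.

Such a polynomial has a coefficient array in which $l_m$ is repeated $r_m$ times. In a flattening of this array, each $l_m$ occurs only among the row indices, only among the column indices, or among both. After zero rows and columns are deleted, the matrix is block diagonal, with one block for each value of the indices of the third kind. Each block is a submatrix of a flattening of $t$. To see this, assign the positions of $t$ carrying indices of the first kind to the rows and those of the second kind to the columns. Distribute the remaining positions so that both groups are nonempty. This is possible because $t$ has at least two positions, and an index of the third kind exists whenever one of the other kinds is absent. Symmetrization does not increase $\|\cdot\|_*$, so (i) follows for polynomials. For families the argument is the same, with the label forming its own block and occurring once.

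For (ii), write $b=\sum b_\beta x^\beta$ and $u=\sum u_\gamma x^\gamma$. The difference $Gx^{\beta+\gamma}-Gx^\beta Gx^\gamma$ vanishes if the two supports are disjoint. Otherwise it has bounded norm, and each of its monomials has the union of the two supports as its support. A given union arises from boundedly many pairs $(\beta,\gamma)$. Therefore, by (\ref{flat}),
\[
\|G(bu)-Gb\,Gu\|^2\le C\sum_\gamma u_\gamma^2\sum_{i:\gamma_i>0}\ \sum_{\beta:\beta_i>0}b_\beta^2\le C\|u\|^2\|b\|_*^2 .
\]

\pf{Theorem \ref{main}}
Fix $k$, $\zeta>0$ and an even $r\le2k$, and let $f\in\mathcal F_k$ be symmetric. We claim that
\begin{equation}
\|T_rq^\zeta\|\le C_\zeta, \label{trace}
\end{equation}
where $C_\zeta$ depends only on $k$ and $\zeta$. For $u$ of degree at most $k$ with $\|u\|\le1$,
\[
\langle T_rq^\zeta,u\rangle=\sum_{l=1}^M\omega_l\langle y_\kappa,(G\Pi_k)^l(\pi_ru)\rangle .
\]
We show by induction on $l$ that
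\begin{equation}
(G\Pi_k)^l(\pi_ru)=\sum_mb_mu_m+w, \label{form}
\end{equation}
where the $u_m$ are homogeneous and the $b_m$ are homogeneous of positive even degree. The number of terms, all degrees, and the quantities $\|b_m\|_*$, $\|u_m\|$ and $\|w\|$ are bounded in terms of $k$ and $l$.

For $l=0$ this follows from (\ref{flat}). The map $\Pi_k$ sends $b_mu_m$ to $\Pi b_m\,\Pi u_m$ or to zero, so it preserves the form (\ref{form}). By Lemma \ref{tensor}(ii), $G(b_mu_m)$ equals $Gb_m\,Gu_m$ plus a polynomial of bounded norm. Since $f$ is symmetric, $\Gamma$ preserves parity. Hence all components of $Gb_m$ have positive even degree, and Lemma \ref{tensor}(i) applies to each of them. This completes the induction.

For a homogeneous $b$ of degree $s\le i$, we have $b(\partial)(a\trans x)^i=\{i!/(i-s)!\}\,b(a)(a\trans x)^{i-s}$. Thus $|\langle y_\kappa,b_mu_m\rangle|\le C|b_m(a)|\,\|u_m\|$, which is bounded by (\ref{flat}). This proves (\ref{trace}).

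It follows that $\|D_rq_\kappa\|\le C\zeta+C_\zeta/\nu$. For even $r$, Jensen's inequality and Assumption \ref{dim} give
\[
\nu_r^2\ge\sum_iQ_{ii}^r\ge n(1-p_n/n)^r\to\infty .
\]
Apply Lemma \ref{plug}, and let first $n\to\infty$ and then $\zeta\to0$. For each fixed $k$ we obtain
\begin{equation}
\sup\max_{j\le k}\|\hat m_j-m_{j,k}(e;\kappa)\|_2\to0, \label{stable}
\end{equation}
where the supremum is over designs, contrasts and symmetric $f\in\mathcal F_k$. The left side depends only on $n$, $p_n$ and $k$. We can therefore choose $k_n\to\infty$ so slowly that (\ref{stable}) holds with $k=k_n$.

For large $k$, the class $\mathcal F_k$ contains all densities satisfying Assumption \ref{dens} with given $c_1$ and $c_2$. Also $E(a\trans\ve)^{2j}$ is bounded in terms of $j$ and $c_1$. Corollary \ref{pitman} and (\ref{stable}) give $\|\hat m_j-m_j(e)\|_2\to0$ uniformly, for each fixed $j$. The case $j=1$ is part (a).

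The value of the criterion (\ref{fit}) at $F(\cdot\mid e)$ now tends to zero in probability. The enumerated distributions approximate the first $k$ moments of $F(\cdot\mid e)$ arbitrarily well, so the value at $\hat F$ does too. Hence, for every $j$,
\begin{equation}
\int t^j\,d\hat F(t)-m_j(e)\to0\quad\hbox{in probability, uniformly.} \label{mom}
\end{equation}
The distribution $F(\cdot\mid e)$ is $c_1$-strongly log-concave and its mean is bounded in probability. Integration by parts in the direction $a$ gives
\begin{equation}
E\{a\trans\nabla W(\ve)\mid e\}=0,\qquad\cov\{a\trans\ve,a\trans\nabla W(\ve)\mid e\}=1, \label{parts}
\end{equation}
and $\var\{a\trans\nabla W(\ve)\mid e\}=E\{a\trans\nabla^2W(\ve)a\mid e\}\le c_2$. So $\var(a\trans\ve\mid e)\ge1/c_2$. A log-concave density on the line is bounded by the reciprocal of its standard deviation, so the density of $F(\cdot\mid e)$ is at most $c_2^{1/2}$.

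Consider any deterministic sequence $F_n$ of such distributions with bounded means, and distributions $F_n'$ each of whose moments differs from that of $F_n$ by $o(1)$. Every subsequence of $F_n$ has a further subsequence that converges weakly, and with all moments, to a sub-Gaussian distribution with a log-concave density. The limit is determined by its moments, so $F_n'$ converges to it as well. It has a continuous distribution function and unique quantiles. Hence $\sup_t|F_n'(t)-F_n(t)|\to0$ and the differences of the quantiles tend to zero. Together with (\ref{mom}) this proves the first two assertions of (b). The conditional coverage of (\ref{ci}) equals $F\{\hat F^{-1}(1-\alpha/2)\mid e\}-F\{\hat F^{-1}(\alpha/2)\mid e\}$, and it tends to $1-\alpha$ by the bound on the density.

\medskip
The lower bounds use the Hunt--Stein theorem in the following form \citep{kiefer1957}. If a dominated estimation problem with squared error loss is invariant under a group of translations, then for every estimator there is an equivariant one whose risk at each parameter is at most the supremum of the original risk over the orbit of that parameter.

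\pf{Theorem \ref{sharp}}
Along a subsequence, $d=n-p\le n^{1-c}$ for some $c>0$. Let the first two observations have means $\vt_1$ and $2\vt_1$, and let the contrast be $5^{1/2}\vt_1$. From the other observations form $d-1$ disjoint blocks of size $m=\lfloor(n-2)/d\rfloor$, so that $m\ge n^c/2$ for large $n$. Let their means be unrestricted except that they sum to zero in each block. This design has rank $p$. The residuals are equivalent to $z=2\ve_1-\ve_2$ and the $d-1$ block sums of the errors, all of which are independent.

Let $f_0$ be the centred normal density with $U''=(c_1+c_2)/2$. Choose an even $N>2+2/c$. Let $f_1=f_0+\xi\psi^{(N+2)}$, where $\psi\ne0$ is an even smooth function with compact support. For small $\xi>0$ this is a symmetric nonnormal density that satisfies Assumption \ref{dens} and has the same first $N$ moments as $f_0$.

By the nonuniform local Edgeworth expansion \citep[Chapter VII, Theorem 17]{petrov1975}, the density of a standardized sum of $m$ variables with a bounded density and the first $N$ moments of a normal distribution differs from the standard normal density by $o\{m^{-(N-2)/2}\}/(1+|x|^N)$, uniformly in $x$. The total variation distance between the joint distributions of the block sums under $f_0$ and $f_1$ is therefore $o\{nm^{-(N-2)/2}\}=o(1)$.

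Let $S_i(z)=E_{f_i}(a\trans\ve\mid z)$, where $a\trans\ve=5^{-1/2}(\ve_1+2\ve_2)$. Then $S_0=0$. If $S_1=0$ almost everywhere, then $E\{(\ve_1+2\ve_2)e^{tz}\}=0$ under $f_1$ for all $t$. By symmetry, the cumulant generating function $K$ of $f_1$ would satisfy $K'(2t)=2K'(t)$, and $f_1$ would be normal. So $S_1$ is not zero almost everywhere. Let $g_i>0$ be the density of $z$ under $f_i$. For an equivariant estimator $a\trans Y-S(e)$, the sum of the two regrets is
\[
E_{f_0}S^2+E_{f_1}(S-S_1)^2\ge\frac{1-o(1)}{2}\int S_1(z)^2\min\{g_0(z),g_1(z)\}\,dz .
\]
The integral is positive and does not depend on $n$. The Hunt--Stein theorem extends the bound to all estimators.

\pf{Theorem \ref{small}}
By (\ref{parts}), $E[\{a\trans\ve-m_1(e)\}\,a\trans\nabla W(\ve)]=1$. Since $E\{a\trans\nabla W(\ve)\}^2=J$, the Cauchy--Schwarz inequality gives the lower bound. For the upper bound, reparametrize so that $X\trans X=I$, and let $M=\sum_iU''(\ve_i)X_iX_i\trans$, where $X_i\trans$ is the $i$th row of $X$. The Brascamp--Lieb inequality, applied conditionally on $e$, gives $R_f(v)\le E(v\trans M^{-1}v)$. Now
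\[
M^{-1}=J^{-1}I-J^{-2}(M-JI)+J^{-2}(M-JI)M^{-1}(M-JI).
\]
The result follows because $EM=JI$, $M\succeq c_1I$ and $E|(M-JI)v|^2=\var\{U''(\ve_1)\}\sum_ia_i^2h_i$.

\pf{Theorem \ref{asym}}
(a) Since $\sum_{l\ne i}Q_{il}^2=Q_{ii}(1-Q_{ii})\le1/4$, we have $\sum_lQ_{il}^r\ge g_r(Q_{ii})$ for $r\ge2$, where $g_r(x)=x^r-2^{2-r}x(1-x)$. This function is convex on $[0,1]$, vanishes at $1/2$ and is increasing on $[1/2,1]$. Jensen's inequality gives $\nu_r^2\ge ng_r(1/2+\delta)$.

Take $j=1$, so that $y_\kappa=a\trans x$. The formula in Lemma \ref{gram}(iii) defines a linear map $a\mapsto q^\zeta(a)$ on all of $\rR^n$. Let $q_1,\ldots,q_n$ be its values at the coordinate vectors. They have no constant terms. The family $(x_1,\ldots,x_n)$ has the identity matrix as its array. By repeated use of Lemma \ref{tensor}(i), each homogeneous component of the family $(q_1,\ldots,q_n)$ has $\|\cdot\|_*\le C_\zeta$.

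Up to a numerical factor, applying $D_r$ to such a component multiplies one of its flattenings by the coefficient array of $s_r/\nu_r$, regarded as a vector. In this flattening $r$ indices form the columns, while the label and any remaining indices form the rows. The vector has length at most one. Therefore $\sum_i\|D_rq_i\|^2\le C_\zeta$. In other words, the quadratic form $\Lambda(a)=\sum_r\|D_rq^\zeta(a)\|^2$ has trace at most $C_\zeta$.

Let $k$ be so large that $\mathcal F_k$ contains the densities of Assumption \ref{dens}. Corollary \ref{pitman}, Lemma \ref{plug} and $R_f(v)\le1/c_1$ give, for unit vectors $a$ in the column space of $X$,
\[
\Delta_f(a)\le\frac{8c_2}{c_1^2(k+1)}+C(\nu^{-2}+\zeta^2)+C\Lambda(a).
\]
Choose $k$, then $\zeta$ and then $n_0$ so that the first two terms add up to at most $\eta/2$. The form $C\Lambda$ has at most $2CC_\zeta/\eta$ eigenvalues greater than $\eta/2$. The Courant--Fischer theorem completes the proof.

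(b) Tilting and shifting do not change the range of $U''$, so $f_t$ satisfies Assumption \ref{dens}. Let $K$ be the cumulant generating function of $f$, and let $\mu$ be the shared mean. Apply the Hunt--Stein theorem to translations of the separate means. We may then assume that the estimator of the unnormalized contrast is $\hat\mu-\bar Y_2$. Here $\hat\mu$ depends only on the $n_1$ observations with the shared mean, and $\bar Y_2$ is the average of the others. Its risk is $E(\hat\mu-\mu)^2+K''(t)/n_2$.

Apply Theorem \ref{small} to those $n_1$ observations, and note that the Fisher information of $f_t$ tends to $J$ as $t\to0$. The oracle risk for the unnormalized contrast is thus $\{1/J+o(1)\}/n_1+K''(t)/n_2$, uniformly in $|t|\le n^{-1/4}$.

Now put $\mu=K'(t)$. The $n_1$ observations then have density $f(x)\exp\{tx-K(t)\}$. Take a smooth prior for $t$ on $[-n^{-1/4},n^{-1/4}]$ with Fisher information $O(n^{1/2})$. The van Trees inequality \citep{gill1995} bounds the Bayes risk of $\hat\mu$ from below by
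\[
\frac{\{EK''(t)\}^2}{n_1EK''(t)+O(n^{1/2})}=\frac{\sigma^2+o(1)}{n_1}.
\]
Subtracting the oracle risk and dividing by $1/n_1+1/n_2$ gives the bound $\rho(\sigma^2-1/J)+o(1)$. Finally, $\sigma^2J>1$ because $f$ is not normal.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Adamczak and Wolff(2015)]{adamczak2015}
Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. {\it Probab. Theory Related Fields} {\bf 162}, 531--586.

\bibitem[Avram and Taqqu(1987)]{avram1987}
Avram, F. and Taqqu, M. S. (1987). Noncentral limit theorems and Appell polynomials. {\it Ann. Probab.} {\bf 15}, 767--775.

\bibitem[Bean et al.(2013)]{bean2013}
Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. {\it Proc. Natl. Acad. Sci.} {\bf 110}, 14563--14568.

\bibitem[Bickel(1982)]{bickel1982}
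Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} {\bf 10}, 647--671.

\bibitem[Bradic et al.(2011)]{bradic2011}
Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. {\it J. R. Statist. Soc. B} {\bf 73}, 325--349.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\it J. Funct. Anal.} {\bf 22}, 366--389.

\bibitem[Compton and Schramm(2026)]{compton2026}
Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

\bibitem[Dai et al.(2020)]{dai2020}
Dai, G., M\"uller, U. U. and Carroll, R. J. (2020). Penalized regression with multiple loss functions and selection by vote. arXiv:2006.16361.

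\bibitem[El Karoui et al.(2013)]{elkaroui2013}
El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. {\it Proc. Natl. Acad. Sci.} {\bf 110}, 14557--14562.

\bibitem[El Karoui and Purdom(2018)]{elkaroui2018}
El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. {\it J. Mach. Learn. Res.} {\bf 19}(5), 1--66.

\bibitem[Feng et al.(2024)]{feng2024}
Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

\bibitem[Fisher(1934)]{fisher1934}
Fisher, R. A. (1934). Two new properties of mathematical likelihood. {\it Proc. R. Soc. Lond. A} {\bf 144}, 285--307.

\bibitem[Gill and Levit(1995)]{gill1995}
Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}, 59--79.

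\bibitem[He and Shao(2000)]{he2000}
He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. {\it J. Multivariate Anal.} {\bf 73}, 120--135.

\bibitem[Huber(1973)]{huber1973}
Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. {\it Ann. Statist.} {\bf 1}, 799--821.

\bibitem[Kagan(1966)]{kagan1966}
Kagan, A. M. (1966). On the estimation theory of location parameter. {\it Sankhy\=a A} {\bf 28}, 335--352.

\bibitem[Kiefer(1957)]{kiefer1957}
Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\it Ann. Math. Statist.} {\bf 28}, 573--601.

\bibitem[Klartag and Putterman(2023)]{klartag2023}
Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. {\it Ann. Fac. Sci. Toulouse Math.} {\bf 32}, 939--967.

\bibitem[Lei and Bickel(2021)]{lei2021}
Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. {\it Biometrika} {\bf 108}, 397--412.

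\bibitem[Lei et al.(2018)]{lei2018}
Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. {\it Probab. Theory Related Fields} {\bf 172}, 983--1079.

\bibitem[Mammen(1989)]{mammen1989}
Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. {\it Ann. Statist.} {\bf 17}, 382--400.

\bibitem[Mingo and Speicher(2012)]{mingo2012}
Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. {\it J. Funct. Anal.} {\bf 262}, 2272--2288.

\bibitem[Petrov(1975)]{petrov1975}
Petrov, V. V. (1975). {\it Sums of Independent Random Variables}. Berlin: Springer.

\bibitem[Pitman(1939)]{pitman1939}
Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. {\it Biometrika} {\bf 30}, 391--421.

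\bibitem[Rio(2009)]{rio2009}
Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. {\it J. Theoret. Probab.} {\bf 22}, 146--163.

\bibitem[Severini(1994)]{severini1994}
Severini, T. A. (1994). Nonparametric conditional inference for a location parameter. {\it J. R. Statist. Soc. B} {\bf 56}, 353--362.

\bibitem[Stein(1956)]{stein1956}
Stein, C. (1956). Efficient nonparametric testing and estimation. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 187--195.

\bibitem[Stone(1975)]{stone1975}
Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} {\bf 3}, 267--284.

\bibitem[Zou and Yuan(2008)]{zou2008}
Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. {\it Ann. Statist.} {\bf 36}, 1108--1126.

\end{thebibliography}

\end{document}
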